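# A Short Proof of Ergodicity for the Jumping Adaptive Multimodal Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pompe, Holmes and Łatuszyński proved ergodicity and a Weak Law of Large Numbers for the class of Auxiliary Variable Adaptive MCMC algorithms, and then for their Jumping Adaptive Multimodal Sampler. We give short, self-contained proofs of both results. The main step is a drift inequality for Random Walk Metropolis, which we obtain from one integration by parts instead of the geometry of contour manifolds. No coupling and no Harris-type theorem is used. The proof also shows that the sampler need not stop adapting when it leaves a compact set.

## 1. Introduction

A Markov chain that takes small steps can remain in one mode of its target $\pi$ for a very long time. The Jumping Adaptive Multimodal Sampler (JAMS) of Pompe, Holmes and Łatuszyński [16] therefore labels each state with a mode, mixes local moves with jumps between modes, and learns the shape of each mode as it runs. The main theoretical result of [16] is that the law of the sampler converges to $\pi$ and that its averages are consistent. This is derived from a theorem about a general class of algorithms.

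A proof has to overcome three difficulties:

1. The process is not Markov, and both its kernel and its augmented target change over time.
2. The kernels with frozen parameter must converge with some uniformity along the path of the process.
3. The local moves must bring the process back from the tails, whatever the parameter.

We treat each of these with one short calculation.

### 1.1. Other approaches

For (1), the proof in [16] extends the coupling of Roberts and Rosenthal [17]. It builds two auxiliary processes, compares them in five lemmas, and obtains the law of large numbers by cutting time into blocks. Coupling also underlies the more recent treatments [6, 8]. Another route goes through martingales and the Poisson equation [2, 15]. The closest work is that of Fort, Moulines and Priouret [10, Theorem 2.1]. It allows the invariant law to depend on the parameter and already gives convergence of expectations of bounded functions.

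For (2), [16] invokes the quantitative drift and minorisation theorem of Rosenthal [19]. Hairer and Mattingly [13] give a short proof of a theorem of that kind. The drift function in [16] changes with the parameter, and this is handled by suspending adaptation outside a compact set. In ordinary adaptive MCMC a common drift function is standard [4, 17].

For (3), negative powers of $\pi$ have served as drift functions since Roberts and Tweedie [18]. Jarner and Hansen [14] verify the drift by parametrising the contours of $\pi$ over the sphere, estimating the volume of a radial zone around a contour, and bounding density ratios on either side of the zone. That argument is adapted to JAMS in [16]. Uniform and explicit versions of the result appear in [2, 5, 20].

### 1.2. Contribution

We prove Theorems 3.2–3.4 and 4.1–4.3 of [16], numbered as in the arXiv text. Remark 2.1 resolves a discrepancy between the kernel and the pseudocode given there. The simplifications are as follows.

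- An integration by parts (Lemma 4.4) replaces the whole contour argument. To our knowledge this proof of the drift inequality is new.
- The augmented targets are all comparable to $\pi$, so one drift function serves every parameter. Stability of the adaptive process then takes one line.
- Every compact set is small for JAMS, so a scalar recursion (Lemma 3.2) replaces the quantitative convergence theorem.
- One conditional estimate, (6.1), gives both ergodicity and the law of large numbers, without auxiliary processes or blocks.

Several ingredients are borrowed. The telescoping comparison with a frozen kernel comes from the line of work [3, 10], and we claim no novelty for the ergodicity half of Theorem 3.1. The passage to averages is a bounded case of the mixingale law of large numbers [1]; mixingales were applied to adaptive MCMC in [12]. Lemma 3.2 is Doeblin's argument with an error term. Gerencsér and Rásonyi [11] combine tightness with minorisation on all compact sets by coupling, and Forré [9] gives a related coupling-free argument for a single kernel. The two minorisations for JAMS follow [16].

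Section 2 describes the sampler. Sections 3 and 4 state the results for the class and for JAMS, and Section 5 discusses them. All proofs are in the Supplementary Material (Sections 6 and 7).

## 2. Jumping Adaptive Multimodal Sampler (JAMS)

### 2.1. Main algorithm

Let $\pi$ be a probability density on $\mathcal X=\mathbb R^d$. Fix mode locations $\mu_i$, for $i\in\mathcal I=\{1,\dots,N\}$. A parameter $\gamma\in\mathcal Y$ consists of positive definite matrices $\Sigma_{\gamma,i}=\Lambda_{\gamma,i}\Lambda_{\gamma,i}^T$, a probability vector $(w_{\gamma,i})$ and a stochastic matrix $(a_{\gamma,ik})$. Given elliptical densities
$$Q_{\gamma,i}(x)=(\det\Sigma_{\gamma,i})^{-1/2}f_i\big((x-\mu_i)^T\Sigma_{\gamma,i}^{-1}(x-\mu_i)\big),$$
the augmented target on $\mathcal X\times\mathcal I$ is
$$\tilde\pi_\gamma(x,i)=\pi(x)\,\frac{w_{\gamma,i}Q_{\gamma,i}(x)}{\sum_j w_{\gamma,j}Q_{\gamma,j}(x)}. \tag{2.1}$$
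Its $\mathcal X$-marginal is $\pi$.

For a fixed $\epsilon\in(0,1)$, the transition kernel is $P_\gamma=(1-\epsilon)L_\gamma+\epsilon J_\gamma$. Here $L_\gamma$ is the local move and $J_\gamma$ is one of two kinds of jump. From the state $(x,i)$ they act as follows.

- **Local move.** Propose $y=x+\Sigma_{\gamma,i}^{1/2}\xi_i$, where $\xi_i$ has a fixed spherically symmetric density. Write $R^L_{\gamma,i}(x,y)$ for the density of $y$. Accept $(y,i)$ with probability $\min\{1,\tilde\pi_\gamma(y,i)/\tilde\pi_\gamma(x,i)\}$.

- **Independent jump.** Choose $k$ with probability $a_{\gamma,ik}$, draw $y$ from a density $R^J_{\gamma,k}$, and apply the Metropolis–Hastings rule. Accepted jumps to $(y,k)$ thus have density
$$\min\Big\{a_{\gamma,ik}R^J_{\gamma,k}(y),\ a_{\gamma,ki}R^J_{\gamma,i}(x)\frac{\tilde\pi_\gamma(y,k)}{\tilde\pi_\gamma(x,i)}\Big\}, \tag{2.2}$$
where the second entry is read as $+\infty$ if $\tilde\pi_\gamma(x,i)=0$.

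- **Deterministic jump.** For a fixed $R_0>0$, let $JR_{\gamma,i}=\{x:(x-\mu_i)^T\Sigma_{\gamma,i}^{-1}(x-\mu_i)\le R_0\}$. If $x\notin JR_{\gamma,i}$, the jump is rejected. Otherwise choose $k$ with probability $a_{\gamma,ik}$, set $y=\mu_k+\Lambda_{\gamma,k}\Lambda_{\gamma,i}^{-1}(x-\mu_i)$, and accept $(y,k)$ with probability
$$\min\Big\{1,\ \frac{\tilde\pi_\gamma(y,k)\,a_{\gamma,ki}\sqrt{\det\Sigma_{\gamma,k}}}{\tilde\pi_\gamma(x,i)\,a_{\gamma,ik}\sqrt{\det\Sigma_{\gamma,i}}}\Big\}. \tag{2.3}$$

All three moves are reversible with respect to $\tilde\pi_\gamma$. For the last, this holds because $x\mapsto y$ maps $JR_{\gamma,i}$ onto $JR_{\gamma,k}$, its inverse is the reverse jump, and its Jacobian is the ratio of square roots in (2.3). After each step the parameter may be updated using the history of the run.

### 2.2. Further comments

**Remark 2.1.** We use the mixture kernel displayed in [16, Section 4], with deterministic jumps confined to the regions $JR_{\gamma,i}$. It satisfies the detailed balance asserted there. The pseudocode of Algorithm 4 in [16], and one step of the accompanying proof, instead replace a forbidden jump by a local move. This gives the kernel $pL_\gamma+(1-p)J_\gamma$, where $p(x,i)=1-\epsilon\mathbf 1\{x\in JR_{\gamma,i}\}$. That kernel is reversible with respect to the normalisation of $\tilde\pi_\gamma/p$, which puts too little mass outside the jumping regions. It has the wrong target even for fixed $\gamma$, so we treat a forbidden jump as a rejection.

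## 3. Auxiliary Variable Adaptive MCMC

In this section $\mathcal X$, $\Phi$ and $\mathcal Y$ are general measurable spaces and $\pi$ is a probability measure on $\mathcal X$. For each $\gamma\in\mathcal Y$, let $P_\gamma$ be a Markov kernel on $\mathcal X\times\Phi$ with an invariant probability $\tilde\pi_\gamma$ whose $\mathcal X$-marginal is $\pi$. Functions on $\mathcal X$ are also regarded as functions on $\mathcal X\times\Phi$.

An algorithm of the class is a process $(Z_n,\Gamma_n)$, adapted to a filtration $(\mathcal G_n)$, such that
$$\mathbb P(Z_{n+1}\in\cdot\mid\mathcal G_n)=P_{\Gamma_n}(Z_n,\cdot). \tag{3.1}$$
The starting point $(Z_0,\Gamma_0)$ is fixed and arbitrary, and $X_n$ is the $\mathcal X$-coordinate of $Z_n$. JAMS is the case $\Phi=\mathcal I$.

Write $\|\nu-\nu'\|=\sup_{0\le f\le1}|\nu(f)-\nu'(f)|$ for the total variation distance, and set
$$e_k(z,\gamma)=\|P_\gamma^k(z,\cdot)-\tilde\pi_\gamma\|,\qquad D_n=\sup_z\|P_{\Gamma_{n+1}}(z,\cdot)-P_{\Gamma_n}(z,\cdot)\|.$$
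As usual, the kernels are taken to be jointly measurable in $(z,\gamma)$, and these distances to be measurable. The two conditions of [16, 17] are:

- **Containment.** For each $\eta>0$, the sequence $\inf\{k\ge1:e_k(Z_n,\Gamma_n)\le\eta\}$, $n\ge0$, is bounded in probability.
- **Diminishing Adaptation.** $D_n\to0$ in probability.

Both $e_k$ and $D_n$ lie in $[0,1]$, and $e_k$ is non-increasing in $k$ by invariance. The two conditions are therefore equivalent, respectively, to
$$c_k:=\sup_n\mathbb E\,e_k(Z_n,\Gamma_n)\to0\qquad\text{and}\qquad \mathbb E D_n\to0. \tag{3.2}$$

### 3.1. Theoretical results for the class

**Theorem 3.1 (Ergodicity and WLLN).** *Assume Containment and Diminishing Adaptation. Then $\|\mathbb P(X_n\in\cdot)-\pi\|\to0$. Moreover, for every bounded measurable $g:\mathcal X\to\mathbb R$,*
$$\frac1n\sum_{j=1}^n g(X_j)\to\pi(g)\quad\text{in }L^2,\text{ and hence in probability.}$$

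Simultaneous Uniform Ergodicity means $\sup_{z,\gamma}e_k(z,\gamma)\to0$, which implies $c_k\to0$. So Theorem 3.1 contains Theorems 3.2, 3.3 and 3.4 of [16]. The next lemma is how we verify Containment.

**Lemma 3.2.** *Containment holds if there is a measurable $V:\mathcal X\to[0,\infty)$ with the following properties.*

*(i) There are $\lambda\in[0,1)$ and $b<\infty$ with $P_\gamma V\le\lambda V+b$ for all $\gamma$.*

*(ii) For every $v>0$ there are $\ell\ge1$, $\delta\in(0,1]$ and probability measures $\nu_\gamma$ such that $P_\gamma^\ell(z,\cdot)\ge\delta\nu_\gamma$ for all $\gamma$ and all $z$ with $V(z)\le v$.*

### 3.2. Increasingly rare adaptation

The following schedule, based on [7], is used in [16]. Take $0<q<q'$ and positive integers $n_j$ with $\inf_j n_j/j^{q'}>0$. Let $u_j=\lfloor j^q\rfloor$, and let the $U_j$ be independent and uniform on $\{0,\dots,u_j\}$. Put $T_0=0$ and $T_j=T_{j-1}+n_j+U_j$.

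**Lemma 3.3.** *If $\Gamma_n=\Gamma_{n-1}$ whenever $n\notin\{T_1,T_2,\dots\}$, then Diminishing Adaptation holds.*

## 4. Ergodicity of the Jumping Adaptive Multimodal Sampler

### 4.1. Overview of the assumptions

We keep the standing bounds of [16, Section 4.1]. For some positive constants $m,M,a_0$ and all $\gamma,i,k$,
$$mI_d\preceq\Sigma_{\gamma,i}\preceq MI_d,\qquad w_{\gamma,i}\ge a_0,\qquad a_{\gamma,ik}\ge a_0. \tag{4.1}$$

The parameter may be updated by **any** rule with values in $\mathcal Y$ that satisfies Diminishing Adaptation. The rule analysed in [16] updates only at the times $T_j$, and only if the state lies in a given compact set. It is covered by Lemma 3.3.

### 4.2. Theoretical results for JAMS

The next two theorems contain Theorems 4.1, 4.2 and 4.3 of [16].

**Theorem 4.1.** *Suppose the jumps are independent and $R^J_{\gamma,i}\ge c\pi$ for some $c>0$ and all $\gamma,i$. Then both conclusions of Theorem 3.1 hold for JAMS, from every starting point.*

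**Theorem 4.2.** *Suppose that the following hold for all $i,k\in\mathcal I$.*

*a) Uniformly in $\gamma$, the density $R^L_{\gamma,i}(x,y)$ is bounded above, and is bounded away from zero for $x,y$ in any compact set.*

*b) With $r_{\gamma,i}(x)=\{y:\tilde\pi_\gamma(y,i)<\tilde\pi_\gamma(x,i)\}$,*
$$\limsup_{|x|\to\infty}\ \sup_\gamma\int_{r_{\gamma,i}(x)}R^L_{\gamma,i}(x,y)\,dy<1.$$

*c) The density $\pi$ is positive and $C^1$, and $\frac{x}{|x|}\cdot\nabla\log\pi(x)\to-\infty$ as $|x|\to\infty$.*

*d) The $Q_{\gamma,i}$ are positive, and $Q_{\gamma,i}(x)/Q_{\gamma',k}(x)$ is bounded in $x,\gamma,\gamma'$.*

*Suppose also that one of the following holds.*

*e1) The jumps are deterministic.*

*e2) The jumps are independent, and for some $r>0$, some $s_J\in(0,1]$ and all $i$,*
$$\inf_\gamma\ \inf_{x\in B(\mu_i,r)}R^J_{\gamma,i}(x)>0,\qquad \sup_{\gamma,x}\frac{R^J_{\gamma,i}(x)}{\pi(x)^{s_J}}<\infty.$$

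*Then both conclusions of Theorem 3.1 hold for JAMS, from every starting point.*

**Remark 4.3.** In [16], condition d) is stated for each fixed pair $\gamma,\gamma'$ and then used uniformly in the parameter. The parameter space there is a product space, in which the matrices are restricted by (4.1). On such a space the two forms of d) are equivalent, as we check at the end of Section 7.

The key step in Theorem 4.2 is the following fact of calculus.

**Lemma 4.4.** *Let $V$ be a positive $C^1$ function on $\mathbb R^d$ with $\frac{y}{|y|}\cdot\nabla\log V(y)\to\infty$ as $|y|\to\infty$. Then, for every $K>0$,*
$$\int_{B(x,K)}\min\Big\{\frac{V(y)}{V(x)},\frac{V(x)}{V(y)}\Big\}\,dy\to0\qquad\text{as }|x|\to\infty.$$

## 5. Summary and discussion

Difficulties (1), (2) and (3) are resolved by a telescoping sum, a scalar recursion and an integration by parts, respectively. The moving target costs little, because the test functions and the drift function depend only on $x$, and the $\mathcal X$-marginal of the target never moves.

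The compact adaptation sets of [16] remain a convenient way to enforce (4.1), but the proof needs them for nothing else. Lemma 3.2 gives no geometric rate for the frozen kernels, and the theorems require none. We neither use nor reprove the auxiliary results of [16] on parameter-dependent drift functions and on sufficient conditions for b).

## Supplementary Material

## 6. Proofs for Section 3

### Proof of Theorem 3.1

We may assume $0\le g\le1$. Fix $n$ and $k$, and put $h_j=P_{\Gamma_n}^{k-j}g$ for $0\le j\le k$. These functions take values in $[0,1]$ and are determined at time $n$. So for $j<k$, (3.1) gives
$$\mathbb E\big[h_{j+1}(Z_{n+j+1})-h_j(Z_{n+j})\mid\mathcal G_{n+j}\big]=(P_{\Gamma_{n+j}}-P_{\Gamma_n})h_{j+1}(Z_{n+j}).$$
The right side is at most $D_n+\dots+D_{n+k-1}$ in absolute value.

Condition on $\mathcal G_n$ and sum over $j$. At one end $h_k=g$. At the other, $|h_0(Z_n)-\pi(g)|\le e_k(Z_n,\Gamma_n)$, because $\tilde\pi_\gamma(g)=\pi(g)$ for every $\gamma$. Writing $\bar g=g-\pi(g)$, we obtain
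$$\mathbb E\,\big|\mathbb E[\bar g(X_{n+k})\mid\mathcal G_n]\big|\le c_k+k\sum_{j=n}^{n+k-1}\mathbb E D_j. \tag{6.1}$$
Given $\eta>0$, use (3.2) to choose $k$ and then $n_0$ so that the right side is at most $\eta$ for all $n\ge n_0$. These choices do not depend on $g$, so $\|\mathbb P(X_{n+k}\in\cdot)-\pi\|\le\eta$ for $n\ge n_0$.

If $l\ge n_0+k$ and $j\le l-k$, conditioning on $\mathcal G_{l-k}$ and applying (6.1) gives $|\mathbb E[\bar g(X_j)\bar g(X_l)]|\le\eta$. By symmetry this bound covers all but $O(n)$ of the pairs $(j,l)\in\{1,\dots,n\}^2$, and each remaining pair contributes at most $1$. Hence
$$\limsup_{n\to\infty}\mathbb E\Big(\frac1n\sum_{j=1}^n\bar g(X_j)\Big)^2\le\eta.\qquad\square$$

### Proof of Lemma 3.2

Put $b'=b/(1-\lambda)$. Iterating (i), for a frozen kernel and for the adaptive process, gives
$$P_\gamma^nV\le V+b',\qquad \mathbb EV(X_n)\le V(X_0)+b'. \tag{6.2}$$
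Fix $v,z,\gamma$, take $\ell$ and $\delta$ from (ii), and abbreviate $d_k=e_{k\ell}(z,\gamma)$. Consider the Jordan decomposition
$$P_\gamma^{k\ell}(z,\cdot)-\tilde\pi_\gamma=\sigma^+-\sigma^-.$$
Both parts have mass $d_k$, and they satisfy $\sigma^+\le P_\gamma^{k\ell}(z,\cdot)$ and $\sigma^-\le\tilde\pi_\gamma$. By (6.2) and Markov's inequality, each gives the set $\{V>v\}$ mass at most
$$\theta=\frac{V(z)+b'}{v}+\pi(V>v).$$
By (ii), both $\sigma^+P_\gamma^\ell$ and $\sigma^-P_\gamma^\ell$ therefore dominate $\delta(d_k-\theta)\nu_\gamma$. Subtracting this common term leaves two nonnegative measures of mass $d_k-\delta(d_k-\theta)$, whose difference is $P_\gamma^{(k+1)\ell}(z,\cdot)-\tilde\pi_\gamma$. Thus
$$d_{k+1}\le(1-\delta)d_k+\delta\theta,\qquad\text{and so}\qquad d_k\le(1-\delta)^k+\theta.$$
Substitute $(z,\gamma)=(Z_n,\Gamma_n)$ and use (6.2) again:
$$c_{k\ell}\le(1-\delta)^k+\frac{V(X_0)+2b'}{v}+\pi(V>v).$$
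Let $k\to\infty$ and then $v\to\infty$. Since $(c_k)$ is non-increasing, it tends to $0$. $\square$

### Proof of Lemma 3.3

Given $T_{j-1}$, the time $T_j$ is uniform on the window $W_j=T_{j-1}+n_j+\{0,\dots,u_j\}$. For any sufficiently large $j_0$ we have $n_{j+1}>u_j$ for all $j\ge j_0$, so the windows $W_j$ with $j\ge j_0$ are disjoint. Since $T_{j_0}$ is bounded, for large $n$ we get
$$\mathbb ED_{n-1}\le\sum_{j\ge j_0}\mathbb P(T_j=n)=\sum_{j\ge j_0}\frac{\mathbb P(n\in W_j)}{u_j+1}\le\frac1{u_{j_0}+1}.$$
Let $j_0\to\infty$. $\square$

## 7. Proofs for Section 4

By Theorem 3.1, both theorems follow once conditions (i) and (ii) of Lemma 3.2 are verified.

### Proof of Theorem 4.1

We have $R^J_{\gamma,i}\ge c\pi\ge c\tilde\pi_\gamma(\cdot,i)$ for every $i$, so the density (2.2) is at least $a_0c\,\tilde\pi_\gamma(y,k)$. Hence $P_\gamma(z,\cdot)\ge\epsilon a_0c\,\tilde\pi_\gamma$ for all $z$ and $\gamma$. Lemma 3.2 applies with $V=0$. $\square$

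### Proof of Lemma 4.4

Fix a smooth $\chi\ge0$ that equals $1$ on $B(0,K)$ and is supported in $B(0,2K)$. For $|x|>2K+1$, define
$$\rho(y)=\frac{V(y)}{V(x)},\qquad F(y)=\chi(y-x)\frac{y}{|y|},\qquad S(x)=\inf_{y\in B(x,2K)}\frac{y}{|y|}\cdot\nabla\log V(y).$$
By assumption $S(x)\to\infty$. The field $y/|y|$ has divergence $(d-1)/|y|$, and $|y|\ge1$ on the support of $F$. So
$$\int|\operatorname{div}F|\le C:=\int\big(|\nabla\chi|+(d-1)\chi\big),$$
and $C$ does not depend on $x$.

Now $\nabla\arctan\rho=(\rho+\rho^{-1})^{-1}\nabla\log V$ and $0<\arctan\rho<2$. As soon as $S(x)>0$, integration by parts gives
$$S(x)\int_{B(x,K)}\frac{dy}{\rho+\rho^{-1}}\le\int F\cdot\nabla\arctan\rho\,dy=-\int\arctan\rho\ \operatorname{div}F\,dy\le2C.$$
Since $\min\{\rho,\rho^{-1}\}\le2/(\rho+\rho^{-1})$, the integral in the lemma is at most $4C/S(x)$. $\square$

### Proof of Theorem 4.2

All constants below are independent of $\gamma$ and $i$. By (2.1), (4.1) and d), there is $\kappa\in(0,1]$ with
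$$\kappa\,\pi(x)\le\tilde\pi_\gamma(x,i)\le\pi(x). \tag{7.1}$$
Take $V=\pi^{-s}$, where $s=1/2$ under e1) and $s=s_J/2$ under e2). Integrating c) along rays shows that $\pi(x)=O(e^{-|x|})$. Hence $V$ has compact sublevel sets and $\int\pi^s<\infty$. By c), Lemma 4.4 applies to $V$.

**Condition (i): local moves.** Put $\rho=V(y)/V(x)$. By (7.1), a local proposal $y$ is accepted with probability $\alpha\le\min\{1,\kappa^{-1}\rho^{-1/s}\}$. Since $s\le1/2$, this gives $\alpha\rho\le\kappa^{-1}\min\{\rho,\rho^{-1}\}$. Rejection can occur only if $y\in r_{\gamma,i}(x)$. Therefore
$$\frac{L_\gamma V(x,i)}{V(x)}\le\int_{r_{\gamma,i}(x)}R^L_{\gamma,i}(x,y)\,dy+\frac1\kappa\int R^L_{\gamma,i}(x,y)\min\{\rho,\rho^{-1}\}\,dy. \tag{7.2}$$
For any $K$, the last integral is at most
$$\mathbb P\big(\sqrt M\,|\xi_i|\ge K\big)+\big(\sup R^L\big)\int_{B(x,K)}\min\{\rho,\rho^{-1}\}\,dy.$$
By a) and Lemma 4.4, and since $K$ is arbitrary, that integral tends to $0$ as $|x|\to\infty$, uniformly in $\gamma$ and $i$.

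By b), the right side of (7.2) is thus at most some $\lambda_L\in(0,1)$ outside a fixed ball. Inside the ball it is at most $1+1/\kappa$, and $V$ is bounded there. Hence $L_\gamma V\le\lambda_LV+b_L$ for some $b_L<\infty$.

**Condition (i): jumps.** The mean of $V$ at a proposed point is bounded by a constant $b_J$. Under e1) this holds because, by (4.1), all jumping regions lie in one compact set. Under e2) it holds because $R^J_{\gamma,k}V$ is at most a constant times $\pi^{s_J-s}=\pi^s$. A jump ends either at the current point or at the proposed one, so $J_\gamma V\le V+b_J$. This proves (i), with $\lambda=(1-\epsilon)\lambda_L+\epsilon<1$ and $b=b_L+b_J$.

**Condition (ii).** Let $B_i=B(\mu_i,r)$. Under e1) take $r=\sqrt{mR_0}$, so that $B_i\subseteq JR_{\gamma,i}$. Given $v$, let $A$ be a closed ball that contains $\{V\le v\}$, every $B_i$ and, under e1), every jumping region.

By (7.1), $\tilde\pi_\gamma$ lies between two positive constants on $A\times\mathcal I$. It follows that, for some $c>0$,
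$$P_\gamma\big((x,i),dy\times\{i\}\big)\ge c\,\mathbf 1_A(y)\,dy\quad(x\in A),\qquad P_\gamma\big((x,i),A\times\{1\}\big)\ge c\quad(x\in B_i).$$
The first bound comes from a local move and a). The second comes from a jump to mode $1$ and (4.1). Under e1), that jump proposes a point of $JR_{\gamma,1}\subseteq A$, and (2.3) is bounded below. Under e2), the density (2.2) is bounded below for $y\in B_1$.

Starting from $x\in A$, move locally into $B_i$, jump to $A\times\{1\}$, and move locally again. This gives
$$P_\gamma^3\big((x,i),dy\times\{1\}\big)\ge c^3\,\mathrm{Leb}(B_1)\,\mathbf 1_A(y)\,dy.$$
So (ii) holds with $\ell=3$ and $\nu_\gamma$ uniform on $A\times\{1\}$. $\square$

### Proof of Remark 4.3

Suppose the matrices range over the whole interval in (4.1), and that the ratio in d) is bounded in $x$ for each fixed pair $\gamma,\gamma'$. It suffices to compare each $Q_{\gamma,i}$, uniformly in $\gamma$, with the same density at $\Sigma=MI_d$, since these $N$ reference densities are comparable by hypothesis. We may assume $m<M$. Put
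$$\omega(t)=\sup_{u\ge0}\big|\log f_i(e^tu)-\log f_i(u)\big|.$$
This function is even and subadditive. It is finite near $0$, by the hypothesis applied to scalar matrices. It is Lebesgue measurable, because each set $\{\omega>c\}$ is the projection of a Borel set. So $E=\{\omega\le c\}$ has positive measure for some $c$.

Steinhaus' theorem states that the difference set $E-E$ of a set of positive Lebesgue measure contains a neighbourhood of $0$. On that neighbourhood $\omega\le2c$, so by subadditivity $\omega$ is bounded on bounded intervals. Finally,
$$(x-\mu_i)^T\Sigma_{\gamma,i}^{-1}(x-\mu_i)=e^t|x-\mu_i|^2/M\quad\text{for some }t\in[0,\log(M/m)],$$
and $\det\Sigma_{\gamma,i}\in[m^d,M^d]$. The uniform comparison follows. $\square$
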